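\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ueps}{\underline{\varepsilon}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Jump Activity and Sharp Exponents for\\ Approximate Nash Equilibria of Graphon Games}
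\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much a player of a dense $n$-player network game can gain by deviating from the graphon equilibrium strategy. The dynamics have jumps and pairwise interactions, the action set is compact and convex, and the payoffs are locally Lipschitz for the Wasserstein distance $\cW_2$. The network is assumed to approximate the graphon at rate $1/n$, and the equilibrium laws to be piecewise H\"older in the label. Let $\eps_n$ be the Fournier--Guillin rate for $\cW_2^2$. Amini, Cao and Sulem state that the gain is $O(\eps_n)$. We show that this fails when the volatility is controlled: the worst-case order is then $\eps_n^{1/2}$. If the volatility is uncontrolled and elliptic, and the players control the size of jumps of activity index $\gamma\in[1,2)$, the worst-case order is $\eps_n^{1/\gamma}$. Here we assume bounded coefficients, a quadratic growth condition at the equilibrium, and either a separated running payoff or a Lipschitz equilibrium feedback. If the volatility is elliptic and the control enters only the drift, affinely, the order is $\eps_n$, without any concavity in the state. Upper and lower bounds match up to logarithms in every dimension.
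\end{abstract}

\section{Introduction}

Mean field games were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}. Their usual justification is that the strategy computed in the limit model is an approximate Nash equilibrium of the $n$-player game. Graphons extend the theory to heterogeneous interactions; see \cite{BCW} for particle systems and \cite{CH,ACL,LS} for games. Amini, Cao and Sulem \cite{ACS} introduced graphon games in which the control enters the drift, the volatility and the size of the jumps. In this paper we show that these three kinds of control lead to different approximation rates.

The natural unit is the rate $\eps_n$ at which empirical measures converge in squared Wasserstein distance \cite{FG}; see \eqref{eq:eps}. For payoffs that are locally Lipschitz in $\cW_2$, the classical argument compares the finite and limit payoffs uniformly over all controls. It bounds the Nash error by the square root of the mean-square empirical error. This gives $n^{-1/(d+4)}$ in Carmona and Delarue \cite{CD13}, and rates of the form $\eps_n^{1/2}$ in \cite[Chapter 6]{CD18}. Benazzoli, Campi and Di Persio \cite{BCD} obtain $\eps_n^{1/2}$ for controlled Poisson jumps in dimension one. The faster rate $\eps_n$ is stated in \cite[Theorem 6.4(ii)]{ACS}. Dimension-free rates are known when the dependence on the measure is linear or smooth \cite{HMC,KLY}. Recently, Djete and Touzi \cite{DT} proved convergence of the Nash error uniformly in the initial state. The works \cite{JT,BH} treat controlled volatility for a different question, the convergence of exact equilibria. We know of no earlier matching bounds for the Nash error of these dynamic games in the Wasserstein-Lipschitz class.

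We work in the model of \cite{ACS}, with a compact convex action set, jump sizes bounded in the state, and bounded moments of some order $q>2$. We assume that the network approximates the graphon at rate $1/n$, and that the equilibrium laws are piecewise $\frac12$-H\"older in the label (Assumptions~\ref{ass:coef} and~\ref{ass:net}). The last two conditions are automatic for a classical symmetric mean field equilibrium. Theorem~\ref{thm:upper} gives the following bounds on the Nash error.

\begin{center}
\begin{tabular}{llll}
\hline
The control may act on & Further hypothesis & Error & $d=1$, $q>4$\\
\hline
drift, jumps and volatility & none & $\eps_n^{1/2}$ & $n^{-1/4}$\\
drift and jumps of index $\gamma\in(1,2)$ & Assumption~\ref{ass:jump} & $\eps_n^{1/\gamma}$ & $n^{-1/(2\gamma)}$\\
drift and jumps of finite variation & Assumption~\ref{ass:jump} & $\eps_n\log^2n$ & $n^{-1/2}\log^2 n$\\
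drift only, affinely & Assumption~\ref{ass:drift} & $\eps_n$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

Both further hypotheses include uniform ellipticity. Assumption~\ref{ass:jump} also asks for bounded coefficients, a volatility that is H\"older in time, quadratic growth of the loss around the equilibrium control, and either a separated running payoff or a Lipschitz equilibrium feedback. The first line is the classical bound, and the other three improve its exponent.

Theorem~\ref{thm:lower} shows that every line is attained up to logarithms, in every dimension, already on the complete graph. When $d>4$ and $q>2d/(d-2)$, the first, second and fourth lines are attained up to constants. The example for the first line satisfies the hypotheses of \cite[Theorem 6.4(ii)]{ACS}, so the rate stated there is false in general (Remark~\ref{rem:source}). No finite amount of smoothness of the payoffs in the state restores it, and neither does another choice of distributed strategies based on the limit game. Proposition~\ref{prop:flat} shows that the quadratic growth condition cannot be dropped, even for compound Poisson jumps.

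The exponent $1/\gamma$ comes from a boundary layer at the terminal time. Informally, the empirical measure perturbs the terminal payoff by a function of size $\delta=\eps_n^{1/2}$, which may oscillate at a small scale $r$. The Brownian motion hides this oscillation until the last $r^2$ units of time. During that time, a change of order one in the control costs $r^2$, and it alters the terminal law at scale $r$ by a fraction $r^{2-\gamma}$. The deviation pays when $\delta r^{2-\gamma}\gtrsim r^2$, and the best gain is of order $\delta^{2/\gamma}$.

The upper bound for jumps rests on a weighted total variation estimate for two arbitrarily controlled processes. Using the noise of a short final interval against a strong error is an idea of Fournier and Printems \cite{FP}; see \cite{BP} for related comparisons of jump-diffusions in Wasserstein distance. For drift control we mix two controls with a hidden coin, and use the link between information and filtering error that goes back to Duncan \cite{Dun}. Terminal costs built from Wasserstein distances were used by Daudin, Delarue and Jackson \cite{DDJ} for lower bounds in mean field control. In our examples such a distance selects the amplitude and frequency of an oscillation.

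Section~\ref{sec:setup} fixes the notation and Section~\ref{sec:game} describes the graphon game. Section~\ref{sec:stab} proves the stability estimates. Section~\ref{sec:finite} reduces the finite game to a perturbed control problem. Section~\ref{sec:nash} contains the upper and lower bounds, and Section~\ref{sec:concl} concludes.

\section{Graphons and probabilistic set-up}\label{sec:setup}

The time horizon is $1$ and the state space is $\RR^d$. We write $x^{(k)}$ for the coordinates of $x$, and $\|m\|_2^2$ for the second moment of $m\in\mathcal P_2(\RR^d)$. Let $I=[0,1]$ and $[n]=\{1,\dots,n\}$. A graphon is a symmetric measurable map $G:I^2\to[0,1]$. As in \cite{ACS}, we assume that $\inf_u\|G(u,\cdot)\|_1>0$. The action set $A$ is a compact convex subset of a Euclidean space. Constants $c,C>0$ depend on the data, but not on $n$, the player, the labels or the controls.

Fix $q>2$, with $q\ne4$ if $d\le4$ and $q\ne2d/(d-2)$ if $d>4$. Set
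\begin{equation}\label{eq:eps}
\eps_n:=n^{-(q-2)/q}+\begin{cases}n^{-1/2},&d<4,\\ n^{-1/2}\log(1+n),&d=4,\\ n^{-2/d},&d>4.\end{cases}
\end{equation}
This is the rate $\eps_{n,d,\varkappa}$ of \cite{ACS} with $\varkappa=q-2$. Note that $\eps_n\ge n^{-1/2}$ for $n\geq2$. The next lemma is what the proof of \cite[Theorem 1]{FG} establishes, as observed in the proof of \cite[Lemma 4.1]{CDP}.

\begin{lemma}\label{lem:FG}
Let $\bar m$ be a probability measure on $\RR^d$ with $q$-th moment at most $K$. Let $m$ be a random probability measure such that $\EE|m(B)-\bar m(B)|\le K\min\{\bar m(B),(\bar m(B)/n)^{1/2}\}$ for all Borel sets $B$. Then $\EE\cW_2^2(m,\bar m)\le C(K,d,q)\,\eps_n$.
\end{lemma}

Let $\nu$ be a measure on $E=\RR\setminus\{0\}$ with $\int_E(e^2+|e|^q)\,\nu(de)<\infty$. As in \cite[Section 6]{ACS}, it is the same for all labels. We allow it to be infinite. Let $(\mu_{u,0})_{u\in I}$ be a measurable family of initial laws with uniformly bounded $q$-th moments.

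A \emph{basis} for the label $u$ is a probability space with a filtration $(\cG_t)$ satisfying the usual conditions. It carries a $\cG_0$-measurable variable $\xi$ of law $\mu_{u,0}$, a $d$-dimensional $(\cG_t)$-Brownian motion $W$, and a $(\cG_t)$-Poisson measure $N$ with intensity $dt\,\nu(de)$. The increments of $W$ after time $t$, those of $N$, and $\cG_t$ are then mutually independent \cite[Theorem II.6.3]{IW}. We write $\widetilde N$ for the compensated measure.

A \emph{control} is a predictable $A$-valued process $\beta$, and $\|\beta\|^2:=\EE\int_0^1|\beta(t)|^2dt$. A control is \emph{distributed} if it is a predictable functional of $(\xi,W,N)$. A distributed control can thus be used on any basis.

\section{Graphon mean field games with jumps}\label{sec:game}

The following assumption is in force throughout.

\begin{assumption}\label{ass:coef}
All coefficients are measurable, and there are constants $K,\lambda_0>0$ such that:
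\begin{itemize}
\item[(i)] The drift $b(t,x,y,a)\in\RR^d$ and the volatility $\sigma(t,x,y,a)\in\RR^{d\times d}$ are $K$-Lipschitz in $(x,y,a)$ and bounded at $x=y=0$. The jump size $\ell(t,x,e,a)\in\RR^d$ is bounded by $K|e|$ and is $K|e|$-Lipschitz in $(x,a)$.
\item[(ii)] The function $f(t,0,\delta_0,a)$ is bounded, and
\begin{align*}
&|f(t,x,m,a)-f(t,x',m',a')|+|g(x,m)-g(x',m')|\\
&\qquad\le K\big(1+|x|+|x'|+\|m\|_2+\|m'\|_2\big)\big(|x-x'|+|a-a'|+\cW_2(m,m')\big).
\end{align*}
\item[(iii)] The map $a\mapsto f(t,x,m,a)+\lambda_0|a|^2$ is concave and $C^1$, and $\partial_af$ is $K$-Lipschitz in $(x,m)$.
\end{itemize}
\end{assumption}

Let $\mu=(\mu_{v,t})$ be a measurable family of laws with bounded second moments. For $\phi\in\{b,\sigma\}$ put
\[
\bar\phi_u(t,x,a):=\int_I\int_{\RR^d} G(u,v)\phi(t,x,y,a)\,\mu_{v,t}(dy)\,dv,\qquad
\bar\Lambda\mu_t(u):=\frac{\int_IG(u,v)\mu_{v,t}\,dv}{\|G(u,\cdot)\|_1}.
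\]
On a basis for $u$, a control $\beta$ has state $Y=Y^\beta_u$ and payoff $J^u(\beta)$, given by $Y(0)=\xi$ and
\begin{align}
dY(t)&=\bar b_u(t,Y(t),\beta(t))\,dt+\bar\sigma_u(t,Y(t),\beta(t))\,dW(t)+\int_E\ell(t,Y(t-),e,\beta(t))\,\widetilde N(dt,de),\label{eq:Y}\\
J^u(\beta)&:=\EE\Big[\int_0^1f(t,Y(t),\bar\Lambda\mu_t(u),\beta(t))\,dt+g(Y(1),\bar\Lambda\mu_1(u))\Big].\notag
\end{align}
The standard estimates for Lipschitz equations with jumps give
\begin{equation}\label{eq:std}
\EE\Big[\sup_t(1+|Y^\beta_u(t)|)^q\,\Big|\,\cG_0\Big]\le C(1+|\xi|)^q,\qquad
\sup_t\EE|Y^\beta_u(t)-Y^\alpha_u(t)|^2\le C\|\beta-\alpha\|^2.
\end{equation}

\begin{definition}[Equilibrium]
An equilibrium consists of a family $\mu$ and distributed controls $(\alpha^\star_u)_{u\in I}$ with two properties. First, $\mu_{u,t}$ is the law of $Y_u^{\alpha_u^\star}(t)$ for all $u,t$. Second, $\alpha_u^\star$ maximizes $J^u$ among distributed controls for all $u$ in a set $I^\star$ of full measure.
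\end{definition}

We fix an equilibrium, which need not be unique. The following standard randomization argument shows that extra information is of no use in the limit game.

\begin{lemma}\label{lem:rand}
Let $u\in I^\star$ and $\lambda\ge0$. Suppose that
\begin{equation}\label{eq:QG}
J^u(\beta)+\lambda\|\beta-\alpha_u^\star\|^2\le J^u(\alpha_u^\star)
\end{equation}
for all distributed $\beta$, as is always the case for $\lambda=0$. Then \eqref{eq:QG} holds for every control on every basis for $u$.
\end{lemma}

\begin{proof}
By \eqref{eq:std}, the left side is continuous for $\|\cdot\|$. We may therefore assume that $\beta=\sum_ka_k\one_{(t_k,t_{k+1}]}$ is a finite sum with $a_k$ measurable for $\cG_{t_k}$. The conditional law of $a_k$ given $(\xi,W,N,a_0,\dots,a_{k-1})$ depends on $(W,N)$ only through its restriction to $[0,t_k]$. Let $U_0,U_1,\dots$ be independent uniform variables, independent of $(\xi,W,N)$. By induction on $k$, we can realize $a_k$ as a function of $\xi$, of this restriction and of $U_0,\dots,U_k$, without changing the joint law of $(\xi,W,N,\beta)$. For fixed values of the $U_k$ the resulting control is distributed. Apply \eqref{eq:QG} to it and integrate over these values.
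\end{proof}

\section{Stability results}\label{sec:stab}

In this section we fix $u\in I^\star$ and a basis, and we drop the index $u$. We also fix a $\sigma$-field $\cH\subset\cG_0$ independent of $\xi$. Later it will be generated by the network and the other players. By \eqref{eq:std}, every control satisfies
\begin{equation}\label{eq:cond}
\EE\big[(1+|Y^\beta(t)|)^q\,\big|\,\cH\big]\le C.
\end{equation}

\begin{definition}[Perturbation]\label{def:pert}
A perturbation of size $\eps$ is a pair of jointly measurable, $\cH$-measurable random functions $h(t,x,a)$ and $H(x)$, continuous in $(x,a)$, such that
\[
|h(t,x,a)|\le\delta(t)(1+|x|),\quad |h(t,x,a)-h(t,x,a')|\le\delta(t)|a-a'|,\quad |H(x)|\le\delta(1)(1+|x|).
\]
Here $\delta(\cdot)$ is a bounded $\cH$-measurable process with $\sup_t\EE\,\delta(t)^2\le\eps$. We set
\[
R(\beta):=\EE\Big[\int_0^1h(t,Y^\beta(t),\beta(t))\,dt+H(Y^\beta(1))\Big],\qquad
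\mathrm{Gain}:=\sup_\beta\,(J+R)(\beta)-(J+R)(\alpha^\star),
\]
where the supremum runs over all controls on the basis.
\end{definition}

Since $|R(\beta)|\le C\eps^{1/2}$, Lemma~\ref{lem:rand} gives the classical bound
\begin{equation}\label{eq:classical}
\mathrm{Gain}\le C\eps^{1/2}.
\end{equation}
We improve it in two situations. The first is that of controlled jumps.

\begin{assumption}[Controlled jumps of index $\gamma$]\label{ass:jump}
Let $\gamma\in[1,2)$. Uniformly in $u\in I^\star$:
\begin{itemize}
\item[(i)] The coefficients $b$ and $\sigma$ are bounded. The volatility $\sigma$ does not depend on $a$, it is uniformly $\frac12$-H\"older in $t$, and $\bar\sigma_u\bar\sigma_u^\top\ge K^{-1}\mathrm{Id}$.
\item[(ii)] $\int_E\min\{e^2,r|e|\}\,\nu(de)\le Kr^{2-\gamma}$ for $0<r\le1$.
\item[(iii)] (Quadratic growth) For some $\lambda>0$, inequality \eqref{eq:QG} holds for all distributed controls.
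\item[(iv)] Either $f(t,x,m,a)=f_0(t,x,a)+f_1(t,x,m)$, or $\alpha_u^\star(t)=\hat a_u(t,Y_u^{\alpha_u^\star}(t-))$ for an $A$-valued function $\hat a_u$ that is $K$-Lipschitz in $x$.
\end{itemize}
\end{assumption}

\begin{remark}
For $\gamma=1$, condition (ii) says that $\int|e|\,\nu(de)<\infty$. For $\gamma>1$ it says that $\nu(|e|>r)=O(r^{-\gamma})$, which holds for truncated or tempered $\gamma$-stable jumps. It also holds whenever the Blumenthal--Getoor index of $\nu$ is less than $\gamma$. Condition (iii) holds if $J^u+\lambda\|\cdot\|^2$ is concave. This is the case when \eqref{eq:Y} is affine in $(x,a)$ and, at the equilibrium laws, $f+\lambda|a|^2$ and $g$ are concave in $(x,a)$.
\end{remark}

Put $\omega_\gamma(\eta):=\eta^{2-\gamma}$ for $\gamma\in(1,2)$, and $\omega_1(\eta):=\eta\log(2+1/\eta)$ with $\omega_1(0)=0$. The next estimate requires no regularity of the controls.

\begin{lemma}[Weighted total variation estimate]\label{lem:TV}
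Suppose that Assumption~\ref{ass:jump}(i),(ii) holds. Let $H$ be an $\cH$-measurable random continuous function with $|H(x)|\le\delta(1+|x|)$, where $\delta$ is bounded and $\cH$-measurable. Then for all controls $\alpha,\beta$ and all $\tau\in(0,1]$,
\[
\big|\EE H(Y^\beta(\tau))-\EE H(Y^\alpha(\tau))\big|\le C\,(\EE\delta^2)^{1/2}\,\omega_\gamma(\|\beta-\alpha\|).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the backward equation.} We have $\cW_2(\mu_{v,t},\mu_{v,t'})\le C|t-t'|^{1/2}$. Hence $\bar\sigma\bar\sigma^\top$ is bounded, uniformly elliptic, Lipschitz in $x$ and $\frac12$-H\"older in $t$. The operator $\partial_t+\frac12\mathrm{tr}(\bar\sigma\bar\sigma^\top D^2)$ therefore has a fundamental solution with a Gaussian upper bound \cite[Chapter 1]{Fri}. Integrating $H$ against it gives an $\cH$-measurable classical solution of
\[
\partial_tw+\tfrac12\mathrm{tr}(\bar\sigma\bar\sigma^\top D^2w)=0\ \text{ on }[0,\tau)\times\RR^d,\qquad w(\tau,\cdot)=H.
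\]
It is continuous up to time $\tau$, and $|w(t,x)|\le C\delta(1+|x|)$.

Write $r=(\tau-t)^{1/2}$. Apply the interior Schauder estimate \cite[Chapters 3 and 4]{Fri} in the cylinder $[t,t+r^2/2]\times B(x,2r)$. For each fixed $\theta\in(0,1)$ and all $0<|x-x'|\le r$, it gives
\begin{equation}\label{eq:schauder}
r|Dw(t,x)|+r^2|D^2w(t,x)|+r^{2+\theta}\frac{|D^2w(t,x)-D^2w(t,x')|}{|x-x'|^\theta}\le C\delta(1+|x|).
\end{equation}

\emph{Step 2: the rest of the generator.} Omitting $t$ from the notation, let
\[
F(x,z):=w(x+z)-w(x)-z\cdot Dw(x),\qquad \cL(x,a):=\bar b(x,a)\cdot Dw(x)+\int_EF(x,\ell(x,e,a))\,\nu(de).
\]
Take $\theta=(3-\gamma)/2\in(2-\gamma,1)$ if $\gamma>1$, and $\theta=1$ if $\gamma=1$. With $\rho=1+|x|+|x'|$, we claim that
\begin{equation}\label{eq:gen}
|\cL(x,a)|\le C\delta(1+|x|)r^{-\gamma},\qquad
|\cL(x,a)-\cL(x',a')|\le C\delta\rho\,r^{-\gamma}\Big(|a-a'|+\frac{|x-x'|^\theta}{r^\theta}\Big).
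\end{equation}
Let $\pi_r(e):=(1+|e|)\min\{e^2/r^2,|e|/r\}$. By Assumption~\ref{ass:jump}(ii),
\[
\int_E\pi_r\,d\nu\le Kr^{-\gamma}+r^{-1}\int_Ee^2\,d\nu\le Cr^{-\gamma}.
\]
We use the two Taylor formulas
\[
F(x,z)=\int_0^1\big(Dw(x+yz)-Dw(x)\big)\cdot z\,dy=\int_0^1(1-y)\,z^\top D^2w(x+yz)z\,dy.
\]
For $|z|\le K|e|$, these formulas, the identity $D_zF=Dw(x+z)-Dw(x)$ and \eqref{eq:schauder} give
\begin{equation}\label{eq:F1}
|F(x,z)|+|e|\,|D_zF(x,z)|\le C\delta(1+|x|)\,\pi_r(e).
\end{equation}
This proves the first bound in \eqref{eq:gen}, and hence the second one when $|x-x'|>r$.

Now let $|x-x'|\le r$. By \eqref{eq:F1}, replacing $\ell(x,e,a)$ with $\ell(x',e,a')$ changes $F$ by at most $C\delta\rho\,\pi_r(e)(|x-x'|+|a-a'|)$. For fixed $z$, the first Taylor formula gives
\[
|F(x,z)-F(x',z)|\le C\delta\rho\,(1+|e|)\,\frac{|e|}{r}\,\frac{|x-x'|}{r}.
\]
If $\gamma=1$, we integrate this bound, using $\int(1+|e|)|e|\,d\nu<\infty$. If $\gamma>1$, the second Taylor formula also gives the bound $C\delta\rho(1+|e|)(e/r)^2(|x-x'|/r)^\theta$. The smaller of the two is at most $C\delta\rho\,\pi_r(e)(|x-x'|/r)^\theta$, which we integrate. Finally, the drift term changes by at most $C\delta\rho\,r^{-1}(|a-a'|+|x-x'|/r)$. This proves \eqref{eq:gen}.

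\emph{Step 3: integration in time.} Since $w$ is $\cG_0$-measurable, we can apply It\^o's formula on $[0,\tau']$ for $\tau'<\tau$. The stochastic integrals have mean zero by \eqref{eq:std} and \eqref{eq:schauder}; the jumps with $|e|\le1$ are estimated in $L^2$ and the others in $L^1$. Let $\tau'\uparrow\tau$. Since $\gamma<2$, dominated convergence gives
\[
\EE H(Y^\beta(\tau))=\EE w(0,\xi)+\EE\int_0^\tau\cL(t,Y^\beta(t),\beta(t))\,dt,
\]
and likewise for $\alpha$. Put $\eta=\|\beta-\alpha\|$ and $\eta_y^2=\EE|\beta(\tau-y)-\alpha(\tau-y)|^2$. By \eqref{eq:cond},
\[
\EE\big[\delta^2(1+|Y^\alpha(t)|+|Y^\beta(t)|)^2\big]\le C\,\EE\delta^2 .
\]
So \eqref{eq:gen}, \eqref{eq:std} and the Cauchy--Schwarz inequality bound the difference in the statement by
\[
C(\EE\delta^2)^{1/2}\int_0^\tau y^{-\gamma/2}\min\big\{1,\ \eta_y+\eta^\theta y^{-\theta/2}\big\}\,dy.
\]
We may assume $0<\eta<1$. Splitting at $y=\eta^2$, the integral is at most
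\[
\int_0^{\eta^2}y^{-\gamma/2}dy+\eta\Big(\int_{\eta^2}^1y^{-\gamma}dy\Big)^{1/2}+\eta^\theta\int_{\eta^2}^1y^{-(\gamma+\theta)/2}dy\le C\omega_\gamma(\eta).\qedhere
\]
\end{proof}

\begin{proposition}[Stability under controlled jumps]\label{prop:jump}
Under Assumption~\ref{ass:jump}, every perturbation of size $\eps$ has $\mathrm{Gain}\le C\eps^{1/\gamma}$ if $\gamma>1$, and $\mathrm{Gain}\le C\eps\log^2(2+1/\eps)$ if $\gamma=1$. In the first case of Assumption~\ref{ass:jump}(iv), we require here that $h$ not depend on $a$.
\end{proposition}

\begin{proof}
Let $\eta=\|\beta-\alpha^\star\|$, which is at most the diameter of $A$. If $h$ does not depend on $a$, apply Lemma~\ref{lem:TV} to $H$ and to each $h(t,\cdot)$. This gives
\begin{equation}\label{eq:Rdiff}
R(\beta)-R(\alpha^\star)\le C\eps^{1/2}\omega_\gamma(\eta).
\end{equation}
In the feedback case, for each $t$ we have almost surely
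\[
\big|h(t,Y^\beta(t),\beta(t))-h(t,Y^\beta(t),\hat a(t,Y^\beta(t)))\big|\le\delta(t)\big(|\beta(t)-\alpha^\star(t)|+K|Y^\beta(t)-Y^{\alpha^\star}(t)|\big).
\]
This contributes at most $C\eps^{1/2}\eta$. Applying Lemma~\ref{lem:TV} to $H$ and to $x\mapsto h(t,x,\hat a(t,x))$, we obtain \eqref{eq:Rdiff} again.

By Lemma~\ref{lem:rand}, $\mathrm{Gain}\le\sup_{\eta\ge0}\{C\eps^{1/2}\omega_\gamma(\eta)-\lambda\eta^2\}$. For $\gamma>1$ this is a constant times $\eps^{1/\gamma}$. For $\gamma=1$, use that $\omega_1$ is increasing when $\eta\le\eps^{1/2}$, and that $\omega_1(\eta)\le\eta\log(2+\eps^{-1/2})$ otherwise.
\end{proof}

When only the drift is controlled, we need neither quadratic growth nor a bound on the activity of the jumps.

\begin{assumption}[Controlled drift]\label{ass:drift}
The coefficients $\sigma$ and $\ell$ do not depend on $a$, the drift $b$ is affine in $a$, and $\bar\sigma_u\bar\sigma_u^\top\ge K^{-1}\mathrm{Id}$ for all $u\in I^\star$.
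\end{assumption}

\begin{proposition}[Stability under controlled drift]\label{prop:drift}
Under Assumption~\ref{ass:drift}, every perturbation of size $\eps$ has $\mathrm{Gain}\le C\eps$.
\end{proposition}

\begin{proof}
Fix a control $\beta$. Add to $\cG_0$ a fair sign $\vartheta$, independent of everything else. Let $\alpha=\beta$ on $\{\vartheta=1\}$ and $\alpha=\alpha^\star$ on $\{\vartheta=-1\}$, and let $Y=Y^\alpha$. Fix $a_0\in A$ and set
\[
\phi_t(a):=\bar\sigma(t,Y(t-))^{-1}\big(\bar b(t,Y(t-),a)-\bar b(t,Y(t-),a_0)\big),\qquad B:=W+\int_0^\cdot\phi_t(\alpha(t))\,dt.
\]
The maps $\phi_t$ are affine, uniformly bounded and uniformly Lipschitz. Let $(\cO_t)$ be the augmented filtration generated by $\cH$, $\xi$, $B$ and $N$. Write $\mathcal E$ for the stochastic exponential at time $1$, and define $\PP_0$ by $d\PP_0/d\PP=\mathcal E(-\int\phi(\alpha)\cdot dW)$.

By Girsanov's theorem, $(\xi,B,N)$ defines a basis under $\PP_0$, and $\PP_0=\PP$ on $\cG_0$. Hence, under $\PP_0$, $\vartheta$ is a fair sign independent of $\cO_1$. Moreover $Y$ solves the Lipschitz equation \eqref{eq:Y} with noise $(B,N)$ and constant control $a_0$. So $Y$ is $(\cO_t)$-adapted.

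Let $\hat\alpha$ be the predictable projection of $\alpha$ on $(\cO_t)$ under $\PP$, and let $\eta=\|\alpha-\hat\alpha\|$. The process $\hat\alpha$ is $A$-valued by convexity. Since $\phi_t$ is affine, $\phi(\hat\alpha)$ is the projection of $\phi(\alpha)$.

\emph{Step 1: the loss in the limit game.} Under $\PP$, the process $\widehat W:=B-\int_0^\cdot\phi_t(\hat\alpha(t))\,dt$ is a continuous $(\cO_t)$-martingale with the same bracket as $W$. It is thus a Brownian motion. So $(\xi,\widehat W,N)$ defines a basis with filtration $(\cO_t)$, on which the control $\hat\alpha$ has state $Y$. Assumption~\ref{ass:coef}(iii), the conditional Jensen inequality and Lemma~\ref{lem:rand} give
\[
\tfrac12J(\beta)+\tfrac12J(\alpha^\star)=J(\alpha)\le J(\hat\alpha)-\lambda_0\eta^2\le J(\alpha^\star)-\lambda_0\eta^2,
\]
where $J(\hat\alpha)$ is computed on the new basis. Therefore $J(\beta)-J(\alpha^\star)\le-2\lambda_0\eta^2$.

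\emph{Step 2: the observations reveal little about $\vartheta$.} Define $\QQ$ by $d\QQ/d\PP_0=\mathcal E(\int\phi(\hat\alpha)\cdot dB)$. This density is $\cO_1$-measurable, so under $\QQ$ the sign $\vartheta$ is still fair and independent of $\cO_1$. We have
\[
\log\frac{d\PP}{d\QQ}=\int_0^1\big(\phi(\alpha)-\phi(\hat\alpha)\big)\cdot dW+\frac12\int_0^1|\phi(\alpha)-\phi(\hat\alpha)|^2dt.
\]
Hence the relative entropy of $\PP$ with respect to $\QQ$ is at most $C\eta^2$. By the chain rule, this also bounds the expected relative entropy of $\PP(\vartheta\in\cdot\,|\,\cO_1)$ with respect to the fair law. By Pinsker's inequality, $\hat\vartheta:=\EE[\vartheta\,|\,\cO_1]$ satisfies $\EE\hat\vartheta^2\le C\eta^2$.

\emph{Step 3: the gain from the perturbation.} We have
\[
R(\beta)-R(\alpha^\star)=2\,\EE\Big[\vartheta\Big(\int_0^1h(t,Y(t),\alpha(t))\,dt+H(Y(1))\Big)\Big].
\]
Replacing $\alpha$ with $\hat\alpha$ in the last argument of $h$ costs at most $2\eps^{1/2}\eta$. The variable that multiplies $\vartheta$ is then $\cO_1$-measurable, and its $L^2$ norm is at most $C\eps^{1/2}$ by \eqref{eq:cond}. Step 2 therefore gives $R(\beta)-R(\alpha^\star)\le C\eps^{1/2}\eta$. Together with Step 1, the gain of $\beta$ is at most $C\eps^{1/2}\eta-2\lambda_0\eta^2\le C'\eps$.
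\end{proof}

\section{Large finite network games}\label{sec:finite}

\subsection{Finite games with jumps}

Player $i\in[n]$ has a label $u_i\in I^\star\cap(\frac{i-1}n,\frac in]$. The players have independent data $(\xi_i,W_i,N_i)$, where $\xi_i$ has law $\mu_{u_i,0}$. Let $G_n$ be a graphon that equals a constant $G_{ij}$ on each square $(\frac{i-1}n,\frac in]\times(\frac{j-1}n,\frac jn]$, and let $\zeta$ be a symmetric interaction matrix.

\begin{assumption}[Network and labels]\label{ass:net}
\
\begin{itemize}
\item[(i)] Either $\zeta_{ij}=G_{ij}$ for all $i,j$, or the $(\zeta_{ij})_{i\le j}$ are independent Bernoulli variables with means $G_{ij}$, independent of the players' data.
\item[(ii)] $\max_i\|G(u_i,\cdot)-G_n(u_i,\cdot)\|_1\le K/n$.
\item[(iii)] $I$ is a finite union of intervals, on each of which $\sup_t\cW_2^2(\mu_{u,t},\mu_{v,t})\le K|u-v|$.
\end{itemize}
\end{assumption}

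Condition (ii) holds if $G$ is piecewise Lipschitz and $G_{ij}=G(u_i,u_j)$. Condition (iii) is weaker than the Lipschitz dependence on the label stated in \cite[Lemma 4.10]{ACS}; we take it as a hypothesis.

Under a profile $\bm\alpha=(\alpha_1,\dots,\alpha_n)$, the states start from $X_i(0)=\xi_i$ and solve
\[
dX_i=\frac1n\sum_{j}\zeta_{ij}b(t,X_i,X_j,\alpha_i)\,dt+\frac1n\sum_j\zeta_{ij}\sigma(t,X_i,X_j,\alpha_i)\,dW_i+\int_E\ell(t,X_i(t-),e,\alpha_i)\,\widetilde N_i(dt,de).
\]
Let $\overline M_i(t):=\sum_j\zeta_{ij}\delta_{X_j(t)}/\sum_j\zeta_{ij}$, with $\overline M_i(t):=\delta_0$ if the denominator vanishes. The payoff of player $i$ is
\[
J_i(\bm\alpha):=\EE\Big[\int_0^1f(t,X_i(t),\overline M_i(t),\alpha_i(t))\,dt+g(X_i(1),\overline M_i(1))\Big].
\]
For a profile $\bm\alpha$ of distributed controls, the Nash error of \cite{ACS} is
\[
\epsilon_i(\bm\alpha):=\sup_{\beta\text{ distributed}}J_i(\beta,\bm\alpha_{-i})-J_i(\bm\alpha).
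\]
Let $(\cF_t)$ be the filtration generated by $\zeta$ and the data of all players. We define $\bar\epsilon_i(\bm\alpha)\ge\epsilon_i(\bm\alpha)$ in the same way, with the supremum over all $(\cF_t)$-predictable controls. Our upper bounds concern $\bar\epsilon_i$ and our lower bounds concern $\epsilon_i$, so both apply to either notion. In the \emph{graphon profile} $\bm\alpha^\star$, player $i$ applies the functional $\alpha^\star_{u_i}$ to $(\xi_i,W_i,N_i)$.

\subsection{Propagation of chaos under a unilateral deviation}

Let $\cH_i$ be generated by $\zeta$ and by the data of all players $j\ne i$ over the whole time interval. The filtration $(\cF_t\vee\cH_i)$ and the data of player $i$ form a basis for $u_i$, and $\cH_i$ is independent of $\xi_i$. So Section~\ref{sec:stab} applies with $\cH=\cH_i$.

\begin{proposition}\label{prop:reduce}
Suppose that Assumption~\ref{ass:net} holds and that $n$ is large. For each $i$ there is a perturbation of size $C\eps_n$ such that every $(\cF_t)$-predictable control $\beta$ satisfies
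\[
\big|J_i(\beta,\bm\alpha^\star_{-i})-J^{u_i}(\beta)-R(\beta)\big|\le C\eps_n.
\]
If $f=f_0(t,x,a)+f_1(t,x,m)$, then $h$ does not depend on $a$.
\end{proposition}

\begin{proof}
Let $Y_j$ solve \eqref{eq:Y} with label $u_j$, the data of player $j$ and the control $\alpha^\star_{u_j}$. These processes are independent, and $Y_j(t)$ has law $\mu_{u_j,t}$. Put $Z_j=Y_j$ for $j\neq i$, and $Z_i=Y^\beta_{u_i}$. Let $X_j$ and $\alpha_j$ be the states and controls under $(\beta,\bm\alpha^\star_{-i})$. By Assumption~\ref{ass:net}(iii) and the moment bounds,
\begin{equation}\label{eq:labels}
\int_I\cW_2^2(\mu_{u_{\lceil nv\rceil},t},\mu_{v,t})\,dv\le C/n.
\end{equation}

\emph{Step 1: the states.} Fix $t$, $j$ and $\phi\in\{b,\sigma\}$. The random field
\[
S_j(x,a):=\frac1n\sum_{k\ne j}\Big(\zeta_{jk}\phi(t,x,Y_k(t),a)-G_{jk}\EE\phi(t,x,Y_k(t),a)\Big)
\]
is $\cH_j$-measurable, and $\EE|S_j(0,a)|^2\le C/n$. Its summands are independent, centered and $2K$-Lipschitz in $(x,a)$. By Hoeffding's inequality, its increments are subgaussian for $Cn^{-1/2}$ times the Euclidean distance. Dudley's entropy bound \cite[Section 2.2]{VW} then gives
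\[
\EE\sup_{|x|\le2^l,\,a\in A}|S_j(x,a)|^2\le C4^l/n,\qquad l\ge0.
\]
Let $\Gamma_j:=\sup_{x,a}|S_j(x,a)|^2/(1+|x|)^q$. Since $q>2$, summing over $l$ gives $\EE\Gamma_j\le C/n$. Also $\EE[(1+|Z_j(t)|)^q\,|\,\cH_j]\le C$ by \eqref{eq:cond}. Hence $\EE|S_j(Z_j(t),\alpha_j(t))|^2\le C/n$.

By \eqref{eq:labels} and Assumption~\ref{ass:net}(ii), we have at time $t$
\begin{align*}
\Big|\frac1n\sum_k\zeta_{jk}\phi(t,X_j,X_k,\alpha_j)-\bar\phi_{u_j}(t,Z_j,\alpha_j)\Big|
&\le K|X_j-Z_j|+\frac Kn\sum_k|X_k-Z_k|+|S_j(Z_j,\alpha_j)|\\
&\quad+Cn^{-1/2}\big(1+|Z_j|+|Z_i|+|Y_i|\big).
\end{align*}
The last term accounts for the bias, for the index $k=j$, and for the replacement of $Z_i$ with $Y_i$. It\^o's isometry and Gronwall's lemma now give
\begin{equation}\label{eq:poc}
\max_j\sup_t\EE|X_j(t)-Z_j(t)|^2\le C/n.
\end{equation}

\emph{Step 2: the empirical measure.} Let $\kappa=\sum_{j\ne i}\zeta_{ij}$ and $\bar\kappa=\EE\kappa\ge cn$. By Chebyshev's inequality, the event $\Omega_0=\{\kappa\ge\bar\kappa/2\}$ has probability at least $1-C/n$. Set
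\[
\bar m_t:=\frac1{\bar\kappa}\sum_{j\ne i}G_{ij}\mu_{u_j,t},\qquad
m_t:=\frac1\kappa\sum_{j\ne i}\zeta_{ij}\delta_{Y_j(t)}\ \text{ on }\Omega_0,\qquad m_t:=\bar m_t\ \text{ otherwise}.
\]
The flow $m$ is $\cH_i$-measurable and does not depend on $\beta$. On $\Omega_0$,
\[
\cW_2^2(\overline M_i(t),m_t)\le\frac Cn\Big(\sum_{j\ne i}|X_j(t)-Y_j(t)|^2+|X_i(t)|^2+\|m_t\|_2^2\Big).
\]
The second moments of all states are bounded conditionally on $\zeta$. With \eqref{eq:poc}, this gives
\begin{equation}\label{eq:Mm}
\EE\cW_2^2(\overline M_i(t),m_t)\le C/n.
\end{equation}

For a Borel set $B$, consider $\sum_{j\ne i}\zeta_{ij}(\one_B(Y_j(t))-\bar m_t(B))$. This sum has independent terms and mean zero. Its $L^1$ norm and its variance are both at most $2\bar\kappa\,\bar m_t(B)$. On $\Omega_0$ it equals $\kappa(m_t(B)-\bar m_t(B))$. So Lemma~\ref{lem:FG} gives $\EE\cW_2^2(m_t,\bar m_t)\le C\eps_n$.

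Write $\bar\mu_t=\bar\Lambda\mu_t(u_i)$. The measures $\bar m_t$ and $\bar\mu_t$ are mixtures over $v\in I$ of $\mu_{u_{\lceil nv\rceil},t}$ and $\mu_{v,t}$, respectively. Their mixing densities differ by $O(1/n)$ in $L^1(I)$. Couple the common part using \eqref{eq:labels}, and couple the remainders independently. This gives $\cW_2^2(\bar m_t,\bar\mu_t)\le C/n$. Thus $\Delta_t:=\cW_2(m_t,\bar\mu_t)$ satisfies $\EE\Delta_t^2\le C\eps_n$.

\emph{Step 3: the payoff.} By \eqref{eq:poc}, \eqref{eq:Mm} and Assumption~\ref{ass:coef}(ii), replacing $(X_i,\overline M_i)$ with $(Z_i,m)$ changes the payoff by at most $Cn^{-1/2}\le C\eps_n$. Let $m_t'=m_t$ if $\Delta_t\le1$, and $m_t'=\bar\mu_t$ otherwise. Replacing $m$ with $m'$ costs at most $C\sup_t\EE[(1+|Z_i(t)|)\Delta_t^2]$, which is $O(\eps_n)$ by \eqref{eq:cond}. Finally, set
\[
h(t,x,a):=f(t,x,m'_t,a)-f(t,x,\bar\mu_t,a),\qquad H(x):=g(x,m_1')-g(x,\bar\mu_1).
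\]
By Assumption~\ref{ass:coef}(ii),(iii), these satisfy Definition~\ref{def:pert} with $\delta(t)=C\min\{\Delta_t,1\}$.
\end{proof}

\section{Approximate Nash equilibria of finite games}\label{sec:nash}

\begin{theorem}[Upper bounds]\label{thm:upper}
Suppose that Assumptions~\ref{ass:coef} and~\ref{ass:net} hold. For large $n$, the error $\max_i\bar\epsilon_i(\bm\alpha^\star)$ is at most
\begin{itemize}
\item[(i)] $C\eps_n^{1/2}$, without further hypotheses;
\item[(ii)] $C\eps_n^{1/\gamma}$ under Assumption~\ref{ass:jump} with $\gamma\in(1,2)$, and $C\eps_n\log^2n$ under the same assumption with $\gamma=1$;
\item[(iii)] $C\eps_n$ under Assumption~\ref{ass:drift}.
\end{itemize}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:reduce}, $\bar\epsilon_i(\bm\alpha^\star)\le\mathrm{Gain}+C\eps_n$ for a perturbation of size $C\eps_n$. Apply \eqref{eq:classical}, Proposition~\ref{prop:jump} or Proposition~\ref{prop:drift}, respectively.
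\end{proof}

\paragraph{Games attaining the bounds}
The lower bounds involve
\[
\ueps_n:=\max\big\{n^{-2/d},\ \eps_n(\log n)^{-q}\big\}.
\]
This equals $\eps_n$ up to logarithms, and up to a constant if $d>4$ and $q>2d/(d-2)$.

Take $G\equiv1$, $\zeta_{ij}\equiv1$, $A=[-\frac12,\frac12]$ and $f=-a^2$. The coordinates $2,\dots,d$ of the state are the Brownian motions $W^{(2)},\dots,W^{(d)}$, started at $0$. For every label, the first coordinate starts from
\begin{equation}\label{eq:init}
\PP(\xi^{(1)}=4^k)=c_q\,k^{-2}4^{-qk},\qquad k\ge1,
\end{equation}
where $c_q$ is a normalizing constant. This law has a finite $q$-th moment. Let $\chi\equiv1$ if $d=1$, and $\chi(x)=\min\{1,(x^{(2)}-1)^+\}$ if $d\ge2$. The process $\chi_t:=\chi(Y(t))$ does not depend on the control. With $L(t)=\int_0^t\int_Ee\,\widetilde N(dt',de)$, the first coordinate follows
\begin{equation}\label{eq:ex}
dY^{(1)}=\begin{cases}
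\beta(t)\chi_t\,dt+dW^{(1)},&\gamma=1,\\
dW^{(1)}+(1+\beta(t)\chi_t)\,dL,&1<\gamma<2,\\
(1+\beta(t)\chi_t)\,dW^{(1)},&\gamma=2.
\end{cases}
\end{equation}
For $1<\gamma<2$ we take $\nu(de)=|e|^{-1-\gamma}\one_{\{|e|\le1\}}de$. In the other two cases $\ell=0$, and we take $\nu$ uniform on $(0,1]$. The players interact only through the terminal payoff.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $\gamma\in[1,2]$ and $s\ge\gamma$. There is a terminal payoff $g$, independent of $n$, with the following properties.
\begin{itemize}
\item[(i)] In the two graphon games with terminal payoffs $g$ and $-g$, we have $J^u(\beta)=-\|\beta\|^2$ against every family $\mu$ generated by distributed controls. In particular, the unique equilibrium control is $0$, up to null sets. Both games satisfy Assumptions~\ref{ass:coef} and~\ref{ass:net}. They satisfy Assumption~\ref{ass:jump} if $\gamma<2$, and Assumption~\ref{ass:drift} if $\gamma=1$. If $\gamma>1$, then $g$ is bounded and Lipschitz, and $\sup_m\|g(\cdot,m)\|_{C^s}<\infty$.
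\item[(ii)] In the game with payoff $g$, for all large $n$ and every player $i$,
\[
\epsilon_i(\bm\alpha^\star)\ge c\,\ueps_n^{\,1-(\gamma-1)/s}.
\]
For $s=\gamma$, the right side is $c\,\ueps_n^{1/\gamma}$.
\item[(iii)] Let $\epsilon_i^\pm$ be the errors in the games with payoffs $\pm g$. For all large $n$, every profile $\bm\alpha$ of distributed controls and every $i$, the sum $\epsilon_i^+(\bm\alpha)+\epsilon_i^-(\bm\alpha)$ obeys the same lower bound.
\end{itemize}
\end{theorem}

The two limit games have the same payoffs under all control profiles. So (iii) says that no choice of distributed strategies based on the limit game alone achieves a better worst-case exponent.

Let $\cK$ be the set of all mixtures of the laws of $Y^\beta(1)$, where $\beta$ ranges over the distributed controls. We first show that empirical measures stay away from $\cK$, whatever the players do.

\begin{lemma}\label{lem:dist}
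Let $m$ be the empirical measure of $n$ independent terminal states of the above dynamics, under arbitrary distributed controls. For large $n$,
\[
\PP\Big(\inf_{\varrho\in\cK}\cW_2^2(m,\varrho)\ge c\,\ueps_n\Big)\ge c.
\]
\end{lemma}

\begin{proof}
Up to a constant, $\ueps_n$ is at most the largest of $n^{-2/d}$, $n^{-1/2}(\log n)^{-q}$ and $n^{-(q-2)/q}(\log n)^{-q}$. It suffices to treat these three quantities separately. The first matters only if $d\ge2$.

Let $d\ge2$. On the event $\{\max_tW^{(2)}(t)<1\}$ the control has no effect. Hence every $\varrho\in\cK$ dominates the law of $Y^0(1)$ restricted to this event. That measure has a mass $p>0$ and a density at most $1$. For small $c$, the balls of radius $cn^{-1/d}$ around the atoms of $m$ have total volume at most $p/2$. So $\cW_2^2(m,\varrho)\ge\frac p2c^2n^{-2/d}$.

For the other two quantities, note that the coefficients in \eqref{eq:ex} and the jumps are bounded. The exponential supermartingale gives, uniformly in the control,
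\begin{equation}\label{eq:tail}
\PP\big(|Y^{(1)}(1)-\xi^{(1)}|\ge y\big)\le C\exp(-y).
\end{equation}
Let $z=4^k\ge8\log n$ and $p_k=\PP(\xi^{(1)}\ge z)\asymp k^{-2}z^{-q}$. Let $S$ be the number of the $n$ initial states with first coordinate at least $z$. It is binomial with parameters $(n,p_k)$. All other initial states have first coordinate at most $z/4$.

By \eqref{eq:tail}, every $\varrho\in\cK$ satisfies $\varrho(x^{(1)}\ge3z/4)\ge p_k-Cn^{-2}$. Also, with probability at least $1-C/n$, we have $m(x^{(1)}>z/2)\le S/n$. On this event, any coupling must move the excess mass by at least $z/4$, so
\[
\inf_{\varrho\in\cK}\cW_2^2(m,\varrho)\ge(z/4)^2\big(p_k-S/n-Cn^{-2}\big).
\]
First choose the least $k$ with $4^k\ge8\log n$. Then $np_k\to\infty$. By the central limit theorem, $S\le np_k-\sqrt{np_k}$ with probability bounded below. This gives the bound $cz^2\sqrt{p_k/n}\ge c'n^{-1/2}(\log n)^{-q}$.

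Next choose the least $k$ with $p_k\le1/(2n)$. Then $p_k\asymp1/n$ and $z^q\asymp n/\log^2n$, and $S=0$ with probability at least $1/2$. This gives the bound $cz^2/n\ge c'n^{-(q-2)/q}(\log n)^{-q}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the payoff.} Let $r_j=2^{-j}$, and let $j_0\ge1$ be an integer chosen in Step 4. The function
\[
D(m):=\min\Big\{r_{j_0}^s,\ \inf_{\varrho\in\cK}\cW_2(m,\varrho)\Big\}
\]
is $1$-Lipschitz and vanishes on $\cK$. Let $\psi$ be a Lipschitz function with values in $[0,1]$, equal to $1$ on $[2^{-s},1]$ and supported in $[4^{-s},2^s]$. Define
\[
g(x,m):=\begin{cases}D(m)\,x^{(1)},&\gamma=1,\\[2pt]
\sum_{j\ge j_0}r_j^s\,\psi\big(D(m)/r_j^s\big)\cos\big(x^{(1)}/r_j\big),&\gamma>1.\end{cases}
\]
For $\gamma=1$ we simply take $j_0=1$. For each $m$, at most four terms of the sum are nonzero. The terms are Lipschitz in $m$ and bounded in $C^s$ as functions of $x$, uniformly in $j$. This proves the stated regularity.

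If $\mu$ is generated by distributed controls, then $\bar\Lambda\mu_1(u)\in\cK$. So $g(\cdot,\bar\Lambda\mu_1(u))=0$ and $J^u(\beta)=-\|\beta\|^2$. In particular \eqref{eq:QG} holds with $\lambda=1$, and the equilibrium laws do not depend on the label. The other assumptions in (i) follow directly from \eqref{eq:ex}.

\emph{Step 2: a reduction.} Fix $i$ and arbitrary distributed controls $\bm\alpha_{-i}$. Write $J^\pm(\beta)$ for the payoff of player $i$ in the two $n$-player games. We will find a distributed control $\beta$ such that
\begin{equation}\label{eq:goal}
J^+(\beta)-J^+(0)\ge c\,\ueps_n^{\,1-(\gamma-1)/s}.
\end{equation}
Taking $\bm\alpha_{-i}=0$ then gives (ii). For (iii), note that $J^+(\alpha_i)+J^-(\alpha_i)=-2\|\alpha_i\|^2$ and $J^-(0)=-J^+(0)$. Hence
\[
\epsilon_i^+(\bm\alpha)+\epsilon_i^-(\bm\alpha)\ge J^+(\beta)-J^+(\alpha_i)+J^-(0)-J^-(\alpha_i)\ge J^+(\beta)-J^+(0).
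\]

Let $m^\beta$ be the terminal empirical measure when player $i$ uses $\beta$. Obtain $\tilde m$ from it by replacing the state of player $i$ with an independent copy of $Y^0(1)$. Then $\tilde m$ is independent of the data of player $i$, and $\EE\cW_2^2(m^\beta,\tilde m)\le C/n$. By Lemma~\ref{lem:dist}, for large $n$,
\begin{equation}\label{eq:Dlow}
\PP(D(\tilde m)\ge d_n)\ge c,\qquad\text{where } d_n:=(c\,\ueps_n)^{1/2}.
\end{equation}

Suppose that $\gamma=1$, and take $\beta\equiv a>0$. This shifts the first coordinate of the player's terminal state by $a\int_0^1\chi_t\,dt$, so $|D(m^\beta)-D(m^0)|\le an^{-1/2}$. Therefore
\[
J^+(\beta)-J^+(0)\ge a\,\EE D(\tilde m)\,\EE\int_0^1\chi_t\,dt-Can^{-1/2}-a^2.
\]
Since $n^{-1/2}=o(d_n)$, taking $a$ to be a small multiple of $d_n$ proves \eqref{eq:goal}. From now on, $\gamma>1$.

\emph{Step 3: the choice of a frequency.} Let $w_j:=\EE\psi(D(\tilde m)/r_j^s)\in[0,1]$. For every distributed $\beta$,
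\begin{equation}\label{eq:avg}
J^+(\beta)=\sum_{j\ge j_0}w_jr_j^s\,\EE\cos\big(2^jY^{\beta,(1)}(1)\big)-\|\beta\|^2+O(n^{-1/2}).
\end{equation}
Put $\varsigma=s+1-\gamma\ge1$. Let $k\ge j_0$ maximize $w_jr_j^\varsigma$, and call the maximum $M$. If $D(\tilde m)\ge d_n$, then $\psi(D(\tilde m)/r_j^s)=1$ for some $j\ge j_0$ with $r_j^s\ge d_n$. So \eqref{eq:Dlow} gives
\begin{equation}\label{eq:M}
c\le\sum_{j\ge j_0:\,r_j^s\ge d_n}w_j\le M\sum_{j\ge j_0:\,r_j^s\ge d_n}r_j^{-\varsigma}\le2M\,d_n^{-\varsigma/s}.
\end{equation}

\emph{Step 4: the deviation.} Let $r=r_k$, $t_0=1-r^2\ge\frac12$ and $V=Y^{0,(1)}(t_0)$. Let $U$ be uniform on $[0,1]$ and a function of $W^{(1)}(t_0/2)-\frac12W^{(1)}(t_0)$. Then $U$, $V$ and the process $(\chi_t)$ are independent. For $a\in(0,\frac12]$, define the distributed control
\[
\beta(t):=a\,\one_{\{t>t_0\}}\one_\Xi,\qquad \Xi:=\big\{U\le\tfrac12(1-\cos(V/r))\big\}.
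\]
Thus the player adds noise at the last moment, preferably near a trough of the cosine. The cost is $\|\beta\|^2\le a^2r^2$.

Let $\Psi$ be the characteristic exponent of the controlled noise. For $z>0$, it is $\Psi(z)=z^2/2$ if $\gamma=2$, and
\[
\Psi(z)=2z^\gamma\int_0^z(1-\cos y)\,y^{-1-\gamma}dy\quad\text{if }\gamma<2.
\]
In both cases $\Psi(z)\le Cz^\gamma$ and $cz^{\gamma-1}\le\Psi'(z)\le Cz^{\gamma-1}$ for $z\ge1$. Suppose that the action $a$ is used after $t_0$. Given the past up to $t_0$ and the path $(\chi_t)$, the increment of $Y^{(1)}$ over $[t_0,1]$ has the real characteristic function
\[
\exp\Big(-\tfrac12z^2r^2\one_{\{\gamma<2\}}-\int_{t_0}^1\Psi\big((1+a\chi_t)z\big)\,dt\Big).
\]
Let $\Phi_a(z)$ be its expectation, and let $\Theta_j:=\Phi_0(2^j)-\Phi_a(2^j)$. By independence,
\[
\EE\cos\big(2^jY^{\beta,(1)}(1)\big)-\EE\cos\big(2^jY^{0,(1)}(1)\big)=-\Theta_j\,\EE\big[\one_\Xi\cos(2^jV)\big].
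\]
The bounds on $\Psi'$ give
\[
0\le\Theta_j\le Ca\,r^2r_j^{-\gamma},\qquad \Theta_k\ge ca\,r^{2-\gamma},
\]
with constants independent of $j_0$. For the lower bound, we use that the exponent above is bounded at $z=1/r$, and that $\EE\chi_t\ge c$ for $t\in[\frac12,1]$.

Let $\varphi(z)=\EE\cos(zV)$. The variable $V$ is the sum of $W^{(1)}(t_0)$ and an independent variable, so $|\varphi(z)|\le\exp(-z^2/4)$. Moreover $|2^j-2^k|\ge2^{j-1}$ for $j\ne k$. Hence
\[
-\EE\big[\one_\Xi\cos(2^jV)\big]=\tfrac14\varphi(2^j-2^k)+\tfrac14\varphi(2^j+2^k)-\tfrac12\varphi(2^j)\ge\tfrac14\one_{\{j=k\}}-\exp(-4^j/16).
\]
We have $w_kr^{s+2-\gamma}=Mr$ and $w_jr_j^{s-\gamma}\le2^jM$. So passing from $0$ to $\beta$ increases the sum in \eqref{eq:avg} by at least
\[
aMr\Big(\frac c4-C\sum_{j\ge j_0}2^j\exp(-4^j/16)\Big).
\]
Fix $j_0$ so large that the bracket is at least some $c_1\in(0,1]$. Since $M\le r$, the choice $a=c_1M/(2r)$ is admissible. By \eqref{eq:avg} and \eqref{eq:M},
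\[
J^+(\beta)-J^+(0)\ge c_1aMr-a^2r^2-Cn^{-1/2}=\tfrac14c_1^2M^2-Cn^{-1/2}\ge c\,\ueps_n^{\,\varsigma/s}-Cn^{-1/2}.
\]
Finally, $\varsigma/s=1-(\gamma-1)/s<1$ and $\ueps_n\ge n^{-1/2}(\log n)^{-q}$. So the last term is negligible, and \eqref{eq:goal} follows.
\end{proof}

\paragraph{The role of quadratic growth}
Part (iii) of Theorem~\ref{thm:upper} requires no quadratic growth. Part (ii) fails without it.

\begin{proposition}\label{prop:flat}
For $d=1$ there is a game with $\sigma\equiv1$, compound Poisson jumps and a unique equilibrium, which satisfies Assumptions~\ref{ass:coef}, \ref{ass:net} and~\ref{ass:jump}(i),(ii),(iv) with $\gamma=1$, and for which
\[
\min_i\epsilon_i(\bm\alpha^\star)\ge c\,\ueps_n^{1/2}(\log n)^{-2}\quad\text{for all large }n.
\]
\end{proposition}

\begin{proof}
Keep $G$, $\zeta$, $A$ and \eqref{eq:init}. Let $\nu$ be uniform on $(0,1]$, and let $dY=dW+\beta\,dL$. Define $\cK$ for these dynamics, and let $D(m)=\min\{1,\inf_{\varrho\in\cK}\cW_2(m,\varrho)\}$. Lemma~\ref{lem:dist} still holds, since for $d=1$ its proof uses the dynamics only through \eqref{eq:tail}. Put
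\[
f=-a^2/3-\exp(-1/|a|),\qquad g(x,m)=x^2+D(m)\sqrt{1+x^2}.
\]
The function $\exp(-1/|a|)$, extended by $0$ at the origin, is smooth and convex on $A$. So Assumption~\ref{ass:coef} holds. We have $\EE Y^\beta(1)^2=\EE\xi^2+1+\|\beta\|^2/3$. Hence the limit payoff is a constant minus $\EE\int_0^1\exp(-1/|\beta(t)|)\,dt$, and the unique equilibrium control is $0$.

In the finite game, take $\beta\equiv a=1/\log n$. This lowers the limit payoff by $1/n$. We have $Y^\beta(1)=Y^0(1)+aL(1)$, where $L(1)$ is centered and independent of $Y^0(1)$. The second derivative of $\sqrt{1+x^2}$ is positive. By Taylor's formula, the deviation therefore increases $\EE\sqrt{1+Y(1)^2}$ by at least $ca^2$. With $\tilde m$ as before, the total gain is at least $ca^2\,\EE D(\tilde m)-Cn^{-1/2}$. We conclude by \eqref{eq:Dlow}.
\end{proof}

\begin{remark}[Comparison with \cite{ACS}]\label{rem:source}
Take $d=1$ and $q>4$. Consider either the game of Theorem~\ref{thm:lower} with $\gamma=s=2$, or that of Proposition~\ref{prop:flat} with $\ell=a\min\{|e|,1\}$. Both have a unique equilibrium and satisfy Assumptions 3.1--3.3, 4.2, 4.8, 5.1, 6.1 and 6.2 of \cite{ACS}, with $G_n=G\equiv1$. Assumption 4.2 there holds because $\partial_af$ is a decreasing function of $a$ alone. Theorem 6.4(ii) of \cite{ACS} then asserts an error $O(n^{-1/2})$. By our upper and lower bounds, the error of every player is $n^{-1/4+o(1)}$.

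The discrepancy arises in the estimate of $\Delta_i^{(n),3}$ in the proof of that theorem. There a payoff difference is bounded by squared distances, while the local Lipschitz condition gives only first powers. Our examples do not contradict the convergence of the error to zero. We also do not claim that they satisfy the monotonicity in \cite[Assumption 3.7]{ACS}. That condition is used there to obtain a unique equilibrium, and it is not a hypothesis of Theorem 6.4.
\end{remark}

\section{Conclusion}\label{sec:concl}

For Wasserstein-Lipschitz payoffs, the accuracy of the graphon strategy depends on what the players control. Under the assumptions of Theorem~\ref{thm:upper}, the worst-case Nash error is $\eps_n^{1/\gamma}$ up to logarithms. Here $\gamma=1$ for a controlled drift or controlled jumps of finite variation, $\gamma$ is the activity index for more active controlled jumps, and $\gamma=2$ for a controlled volatility.

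We have not determined whether the factor $\log^2n$ is needed for jumps of finite variation, or whether the exponent in Theorem~\ref{thm:lower} is optimal when $s>\gamma>1$. It would also be interesting to know whether Lasry--Lions monotonicity on the whole Wasserstein space improves the rates.

\end{document}
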